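\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Optimal Prefix Codes over Countable Alphabets: An Exchange Proof of the Probability Intervals for the Shortest Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a finite or countably infinite source have largest probability $p_1$, and let $k$ be a positive integer with $\frac{2}{2^{k+1}+1}<p_1<\frac{1}{2^k-1}$. Then, in every binary prefix code whose expected length is finite and minimal, the shortest codeword has length $k$ and belongs to a most probable symbol. We give a short proof of this theorem, which is the main result of a recent paper of Liu and Yan. If the shortest codeword has any other length, the pigeonhole principle yields a $k$-bit word with which it can be profitably exchanged. The proof uses no Huffman algorithm, Kraft inequality, induction or passage to the limit. Their criterion for anti-uniform sources follows from the case $k=1$.
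\end{abstract}

\section{Introduction and Motivation}
Let $\mathcal{S}=(\mathcal{X},\mathcal{P})$ be a discrete memoryless source whose alphabet $\mathcal{X}=\{1,2,\ldots\}$ is finite or countably infinite and has at least two symbols. Its probabilities are ordered so that
\begin{equation}\label{eq:order}
p_1\ge p_2\ge\cdots\ge 0,\qquad \sum_{i\in\mathcal{X}}p_i=1.
\end{equation}
Huffman's algorithm \cite{Huffman} finds an optimal binary prefix code when $\mathcal{X}$ is finite. For infinite sources of finite entropy, Linder \textit{et al.} \cite{Linder} obtained an optimal code as a limit of Huffman codes for truncated sources.

Liu and Yan \cite{LiuYan} showed that, for finite and infinite sources, the optimal codeword length of symbol $1$ is $k$ whenever
\begin{equation}\label{eq:interval}
\frac{2}{2^{k+1}+1}<p_1<\frac{1}{2^k-1}.
\end{equation}
They fix a tie-breaking rule for Huffman's algorithm and stop it when the next merged probability would reach $p_1$. They then bound the number of remaining nodes and determine the rest of the tree by induction. The infinite case is deduced from the convergence theorem of \cite{Linder}.

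The question has an older history in the study of redundancy. The threshold $2/5$ for $k=1$ goes back to Johnsen \cite{Johnsen}, and related results appear in \cite{CGT,MA,CD}. To our recollection, the finite case of \eqref{eq:interval} for general $k$ is due to Montgomery and Kumar \cite{MK}. We have not been able to consult the texts of these five papers, so we cannot compare their proofs with ours. We claim no novelty for the statement.

Our tool is also classical: exchanging two subtrees is how one proves that node probabilities decrease with depth in an optimal tree \cite{Huffman,Gallager}. Congero and Zeger \cite{CZ} combined exchanges with the regrouping of nodes within a level to characterize the optimal codes of finite sources. The second case of our proof is in effect an instance of their strong monotonicity property. Baer \cite{Baer} averaged over one level of the tree to bound the first codeword length under a different objective, the maximum pointwise redundancy. None of these results is assumed below.

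This paper offers the following.
\begin{enumerate}
\item We prove the interval theorem by exchanging the shortest codeword with a single word of the predicted length $k$. Each endpoint of \eqref{eq:interval} comes from one count. The same argument serves for finite and infinite alphabets, and for every optimal code of finite expected length.
\item We derive the anti-uniform criterion of \cite{LiuYan} from the case $k=1$.
\end{enumerate}

\section{Preliminary}
This section fixes the notation and the treatment of ties.

\subsection{Notations}
Words are finite binary strings, and $|u|$ is the length of $u$. Every word is a prefix of itself. Two words are \emph{incomparable} if neither is a prefix of the other. A \emph{prefix code} assigns pairwise incomparable words $c_i$ to the symbols, and we write $l_i\triangleq|c_i|$. The code is \emph{optimal} if its expected length $\sum_i p_il_i$ is finite and minimal. The \emph{weight} of a word $u$ is
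\[
w(u)\triangleq\sum_{i:\ u\text{ is a prefix of }c_i}p_i .
\]
In particular, $w(c_i)=p_i\le p_1$.

\subsection{Equally Probable Symbols}
In an optimal code, $p_i>p_j$ implies $l_i\le l_j$, since otherwise swapping $c_i$ and $c_j$ would improve the code. We number symbols of equal positive probability in order of nondecreasing codeword length. Thus \emph{$c_1$ is a shortest codeword}. Some such convention is necessary: the lengths $(2,1,2)$ are optimal for $(0.45,0.45,0.1)$. In \cite{LiuYan}, the tie-breaking rule has this effect.\footnote{Under that rule, merged nodes leave the list in the order of their creation. So if a node $x$ leaves no later than a node $y$, the same holds for their parents, and hence $x$ is at least as deep as $y$. Symbol $1$ is the last source symbol to leave, so its codeword is a shortest one.}

\section{The Exchange of a Codeword and a Prefix}
We need one operation, which applies to any prefix code of finite expected length.

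\begin{lemma}\label{lem:exchange}
Let $u$ be a word that is not a prefix of $c_1$ and has no codeword as a prefix. Replace $c_1$ by $u$, and replace every codeword of the form $uv$ by $c_1v$. The result is a prefix code, and the expected length changes by
\begin{equation}\label{eq:change}
\bigl(|u|-l_1\bigr)\bigl(p_1-w(u)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
An unchanged codeword is incomparable with $u$ and with $c_1$, hence with all the new codewords. The words $c_1v$ are incomparable with each other because the words $uv$ were, and with $u$ because $c_1$ is. Symbol $1$ gains $|u|-l_1$ bits. The other moved symbols, of total probability $w(u)$, each lose that many.
\end{proof}

\section{Main Results}
We first prove Theorems 4 and 5 of \cite{LiuYan} together, and then deduce Theorem 6 of that paper.

\subsection{The Length of the Shortest Codeword}

\begin{theorem}\label{thm:main}
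Let $\mathcal{S}$ be a finite or infinite source satisfying \eqref{eq:order}, and let $k$ be a positive integer. If $p_1\in\bigl(\frac{2}{2^{k+1}+1},\frac{1}{2^k-1}\bigr)$, then in every optimal prefix code the shortest codeword has length $l_1=k$.
\end{theorem}

\begin{proof}
If $l_1\ne k$, we find a $k$-bit word $u$ to which Lemma~\ref{lem:exchange} applies and for which \eqref{eq:change} is negative. This contradicts optimality.
\begin{enumerate}
\item Suppose $l_1<k$. Cut every codeword longer than $k$ bits down to its first $k$ bits. The distinct words that result are pairwise incomparable, and their weights sum to $1$. There are at most $2^k-1$ of them, because their $k$-bit extensions are all different and $c_1$ has at least two. So one of them, $u$, satisfies
\[
w(u)\ge\frac{1}{2^k-1}>p_1 .
\]
It is too heavy to be a codeword, so it is a proper prefix of one and has length $k>l_1$. The lemma applies, and \eqref{eq:change} is negative.

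\item Suppose $l_1>k$, so that every codeword has at least $k+1$ bits. The $2^{k+1}-1$ words of length $k+1$ that are not prefixes of $c_1$ have total weight at most $1-p_1$. Permuting the $(k+1)$-bit prefixes preserves the prefix property and all lengths, so we may assume that the two lightest of these words are $u0$ and $u1$, where $|u|=k$. Then
\[
w(u)\le\frac{2(1-p_1)}{2^{k+1}-1}<p_1 ,
\]
the last inequality being $p_1>\frac{2}{2^{k+1}+1}$ rearranged. The word $u$ is shorter than every codeword and is not a prefix of $c_1$. The lemma applies, and \eqref{eq:change} is negative.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Each case uses only one endpoint. Thus $p_1<\frac{1}{2^k-1}$ alone gives $l_1\ge k$, and $p_1>\frac{2}{2^{k+1}+1}$ alone gives $l_1\le k$.
\end{remark}

\begin{remark}
A source of infinite entropy has no code of finite expected length, but one can still consider a limit of Huffman codes for its truncations. The conclusion holds for such a limit too. Indeed, $p_1/(p_1+\cdots+p_n)$ lies in the open interval \eqref{eq:interval} for all large $n$, so by Theorem~\ref{thm:main} the codes for these truncations all have $l_1=k$.
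\end{remark}

\subsection{Anti-Uniform Sources}
For an infinite source with all $p_i>0$, put $T_i\triangleq\sum_{j\ge i}p_j$ and $\alpha_i\triangleq p_i/T_i$. Equivalently, $p_i=\alpha_i\prod_{j<i}(1-\alpha_j)$.

\begin{corollary}\label{cor:anti}
Let an infinite source satisfy \eqref{eq:order} and have $\alpha_i\in(0.4,1)$ for all $i$. Then every optimal prefix code, with ties numbered as in Section~II-B, has $l_i=i$ for all $i$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $k=1$ gives $l_1=1$, so all other codewords start with the bit opposite to $c_1$. Deleting that bit leaves a prefix code for $(p_2,p_3,\ldots)/T_2$. This code is optimal, since improving it would improve the original one. The new source has parameters $\alpha_2,\alpha_3,\ldots$, and the claim follows by induction on $i$.
\end{proof}

\begin{remark}
As noted in \cite{LiuYan}, the lengths $l_i=i$ remain optimal if all $\alpha_i\in[\theta,1)$, where $\theta=\frac{3-\sqrt5}{2}$. Since $(1-\theta)^2=\theta$, we then have
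\[
T_{i+2}=(1-\alpha_i)(1-\alpha_{i+1})T_i\le\theta T_i\le p_i ,
\]
which is Humblet's sufficient condition \cite{Humblet}.

Lemma~\ref{lem:exchange} also gives this directly. Take any prefix code of finite expected length $L$, and swap $c_1$ with a shortest codeword. If $l_1\ge2$, some two $2$-bit words are prefixes of neither $c_1$ nor $c_2$. Permute the $2$-bit prefixes to make them $u0$ and $u1$. Then $w(u)\le T_3\le p_1$, so the exchange achieves $l_1=1$. None of these steps increases the expected length. Repeating them on the remaining symbols, with their common first bit removed, gives $L\ge\sum_{i\le n}ip_i$ for every $n$. Hence $L\ge\sum_i ip_i$. This sum is finite because $T_i\le(1-\theta)^{i-1}$, and the code $0,10,110,\ldots$ attains it.
\end{remark}

\section{Conclusion}
The intervals \eqref{eq:interval} come from two counts. If the shortest codeword has fewer than $k$ bits, some $k$-bit word weighs at least $1/(2^k-1)$. If it has more, the code can be rearranged so that some $k$-bit word weighs at most $2(1-p_1)/(2^{k+1}-1)$. When $p_1$ lies in the interval, one exchange improves the code in either case. Only the first $k+1$ bits of the codewords enter the counts, so the size of the alphabet plays no role.

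\begin{thebibliography}{99}

\bibitem{Huffman} D. A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol. 40, no. 9, pp. 1098--1101, 1952.

\bibitem{Linder} T. Linder, V. Tarokh, and K. Zeger, ``Existence of optimal prefix codes for infinite source alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, pp. 2026--2028, 1997.

\bibitem{LiuYan} H. Liu and W. Yan, ``About optimal prefix codes over countably infinite alphabets: Probabilistic intervals for the codeword lengths assignment,'' arXiv:2604.17443, 2026.

\bibitem{Johnsen} O. Johnsen, ``On the redundancy of binary Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 26, no. 2, pp. 220--222, 1980.

\bibitem{CGT} R. M. Capocelli, R. Giancarlo, and I. J. Taneja, ``Bounds on the redundancy of Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 6, pp. 854--857, 1986.

\bibitem{MA} B. L. Montgomery and J. Abrahams, ``On the redundancy of optimal binary prefix-condition codes for finite and infinite sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, no. 1, pp. 156--160, 1987.

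\bibitem{CD} R. M. Capocelli and A. De Santis, ``A note on $D$-ary Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 1, pp. 174--179, 1991.

\bibitem{MK} B. L. Montgomery and B. V. K. Vijaya Kumar, ``On the average codeword length of optimal binary codes for extended sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.

\bibitem{Gallager} R. G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 6, pp. 668--674, 1978.

\bibitem{CZ} S. Congero and K. Zeger, ``A characterization of optimal prefix codes,'' arXiv:2311.07007.

\bibitem{Baer} M. B. Baer, ``Tight bounds on minimum maximum pointwise redundancy,'' arXiv:0809.1264, 2008.

\bibitem{Humblet} P. Humblet, ``Optimal source coding for a class of integer alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 1, pp. 110--112, 1978.

\end{thebibliography}

\end{document}
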